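# A Short Proof of the Risk Bound for Time Series Prediction with Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Zeevi, Meir and Adler on predicting a stationary, exponentially $\alpha$-mixing time series by a mixture of $n$ autoregressive experts, fitted by least squares to $N$ observations. For lag size $d$ and smoothness $r$, it bounds the mean squared error by $c\,n^{-2r/d}+m_n^*/(2N)+o(1/N)$, where $m_n^*$ is the effective number of parameters. We give a short and complete proof. The first term comes from an identity: suitably chosen gates are exactly the Bernstein polynomials in logistic coordinates. The second comes from completing a square on each sample path. No central limit theorem or asymptotic theory of estimators is used. The only results quoted are Jackson's theorem and the covariance inequality for mixing sequences.

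# 1 Introduction

The mixture of experts model (MEM) of Jordan and Jacobs [7] averages several linear predictors with weights that depend on the input. Zeevi, Meir and Adler [15] applied it to stationary time series. Their main result, Theorem 3.1 of [15], bounds the risk of the least squares predictor by the sum of an approximation term and an estimation term.

The proof is sketched in [15], with details deferred to [16] and [17]. For the approximation term, the gates are approximated by polynomials, and polynomials are then used to approximate the target. For the estimation term, a stochastic Taylor expansion is combined with the asymptotic normality of misspecified estimators under dependence [2].

Our aim is to shorten both halves. After one fixed change of variables, mixtures with constant experts represent polynomials *exactly*, so the gates need not be approximated. Moreover, the estimation term is the mean of a quadratic form, which depends only on a covariance matrix. We bound the excess risk by this form plus a cubic remainder on every sample path and take expectations, so no limiting distribution is needed.

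# 2 Model Description

A MEM with $n$ experts and lag size $d$ is the function on $\mathbb R^d$ given by

$$
f_\theta(x)=\sum_{j=1}^n g_j(x)\,(a_j^Tx+a_{j0}),\qquad 
g_j(x)=\frac{\exp(w_j^Tx+w_{j0})}{\sum_{i=1}^n\exp(w_i^Tx+w_{i0})}. \tag{1}
$$

Subtracting one vector from all the $(w_j,w_{j0})$ leaves (1) unchanged, so we normalize $(w_n,w_{n0})=0$. This loses no functions, and without it the Hessian in the definition of $m_n^*$ could not be inverted. The remaining coefficients form $\theta\in\mathbb R^D$, where $D=(2n-1)(d+1)$. The function $f_\theta(x)$ is infinitely differentiable in $(\theta,x)$.

A *relabeling* permutes the experts, together with their gates, and then restores the normalization. It is an invertible linear map of $\mathbb R^D$ that leaves $f_\theta$ unchanged. The model is fitted over a compact set $\Omega\subset\mathbb R^D$.

# 3 Main results

## 3.1 Background

Let $\{X_t\}$ be a real, strictly stationary process with $\mathrm EX_0^2<\infty$. Write $Y_t=(X_{t-1},\dots,X_{t-d})$, let $\nu$ be the law of $Y_t$, and define the predictor function $f$ by $f(Y_t)=\mathrm E[X_t\mid Y_t]$. As in [15], errors are measured on a compact cube $I=[b_0,b_1]^d$. There are two hypotheses.

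**(H1)** The process is exponentially $\alpha$-mixing.

**(H2)** For an integer $r\ge1$, either $f\in C^r(I)$, or $f$ lies in the $L_2$ Sobolev space $H^r(I)$ and $\nu$ has a bounded density on $I$.

The alternatives in (H2) cover both readings of the smoothness assumption in [15]. The first places no restriction on $\nu$.

Let $\alpha_k$, $k\ge0$, be the supremum of $|\mathrm P(E\cap E')-\mathrm P(E)\mathrm P(E')|$ over events $E$ determined by $\{(X_t,Y_t)\}_{t\le0}$ and $E'$ determined by $\{(X_t,Y_t)\}_{t\ge k}$. Adjoining $Y_t$ only shifts the lag by $d$, so $\alpha_k$ decays exponentially under (H1).

We quote two classical facts.

**Jackson's theorem** (see [13, Ch. 5] and [9]). *Let $J\subset\mathbb R^d$ be a compact cube. Let $F\in C^r(J)$ and $p=\infty$, or $F\in H^r(J)$ and $p=2$, and let $\|F\|$ be the norm in that smoothness class. For each integer $s\ge0$ there is a polynomial $P$, of degree at most $s$ in each variable, such that*

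$$
\|F-P\|_{L_p(J)}\le C(d,r,J)\,(s+1)^{-r}\|F\| .
$$

**Covariance inequality** (Ibragimov, Davydov; see [4, Theorem A.5 and Corollary A.2]). *Let $2<q\le\infty$. If $U$ is determined by $\{(X_t,Y_t)\}_{t\le0}$ and $V$ by $\{(X_t,Y_t)\}_{t\ge k}$, and both lie in $L_q$, then*

$$
|\mathrm{Cov}(U,V)|\le 8\,\alpha_k^{1-2/q}\,\|U\|_q\|V\|_q . \tag{2}
$$

## 3.2 Objectives

Define the loss, its sample mean and its expectation by

$$
\ell_t(\theta)=\big(X_t-f_\theta(Y_t)\big)^2\,\mathbf 1\{Y_t\in I\},\qquad L_N=\frac1N\sum_{t=1}^N\ell_t,\qquad L=\mathrm E\,\ell_0 .
$$

The indicator spells out the restriction to a compact domain made in [15]. It equals one when $\nu$ is carried by $I$. Otherwise it is needed for the least squares criterion to estimate the risk on $I$. The sum in [15] has $N-d$ terms, which affects $1/N$ only by $O(N^{-2})$.

Let $\hat\theta$ be a measurable minimizer of $L_N$ over $\Omega$, and let $\theta^*$ minimize $L$ over $\Omega$. Put $\hat f_{n,N}=f_{\hat\theta}$ and $f_n^*=f_{\theta^*}$, and write $\mathrm{MSE}[f,\tilde f]=\mathrm E\int_I|f-\tilde f|^2d\nu$. Since $f$ is a conditional expectation, $L(\theta)$ differs from $\int_I|f-f_\theta|^2d\nu$ by a constant. Thus $f_n^*$ is a best approximation to $f$ in the model, and

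$$
\mathrm{MSE}[f,\hat f_{n,N}]-\mathrm{MSE}[f,f_n^*]=\mathrm E\big[L(\hat\theta)-L(\theta^*)\big]. \tag{3}
$$

The effective number of parameters is

$$
m_n^*=\mathrm{Tr}(BA^{-1}),\qquad A=\nabla^2L(\theta^*),\qquad B=\sum_{k\in\mathbb Z}\Gamma_k,\qquad \Gamma_k=\mathrm{Cov}\big(\nabla\ell_0(\theta^*),\nabla\ell_k(\theta^*)\big).
$$

The argument in [15] assumes, without listing them, the regularity conditions of misspecified least squares [2]. The customary ones are a unique interior minimizer, a nonsingular Hessian there, and a moment of order above two. We need only the following weaker version.

**(R)** Every minimizer of $L$ over $\Omega$ is a relabeling of $\theta^*$ and has a convex neighborhood relative to $\Omega$. The matrix $A$ is positive definite, and $\mathrm E|X_0|^q<\infty$ for some finite $q>2$.

The neighborhood condition holds at every interior point, and at every point if $\Omega$ is convex.

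## 3.3 Bounds on the Approximation Error and the Mean Squared Error

We begin with approximation.

**Proposition 3.1** (Approximation error) *Assume (H2). For every $n$ there is $\theta_n\in\mathbb R^D$ such that*

$$
\int_I|f-f_{\theta_n}|^2\,d\nu\le \frac{c}{n^{2r/d}}, \tag{4}
$$

*where $c>0$ does not depend on $n$. Moreover $|\theta_n|\le R_n$, where $R_n$ depends on $f$ only through a bound on its norm.*

PROOF: Let $s+1=\lfloor n^{1/d}\rfloor\ge n^{1/d}/2$. It suffices to use $(s+1)^d$ experts, since any expert can be split into $b$ copies whose gate intercepts are lowered by $\log b$.

Index the experts by $k\in\{0,\dots,s\}^d$. Before normalization, give gate $k$ the slope vector $k$ and the intercept $\sum_i\log\binom{s}{k_i}$. By the binomial theorem, the denominator in (1) is $\prod_i(1+e^{x_i})^s$. Hence

$$
g_k(x)=\prod_{i=1}^d\binom{s}{k_i}u_i^{k_i}(1-u_i)^{s-k_i},\qquad u_i=\frac{e^{x_i}}{1+e^{x_i}} . \tag{5}
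$$

These are the Bernstein polynomials in $u$. They span all polynomials $P(u)$ of degree at most $s$ in each variable, as one sees by expanding $u_i^j=u_i^j\,(u_i+(1-u_i))^{s-j}$. So every such $P(u(x))$ is a MEM with constant experts.

The map $x\mapsto u$ is a smooth diffeomorphism of $I$ onto a compact cube $J\subset(0,1)^d$, and it does not depend on $n$. Therefore $F(u)=f(x(u))$ lies in the same smoothness class as $f$, with a comparable norm. Take $P$ from Jackson's theorem. In either case of (H2),

$$
\int_I|f(x)-P(u(x))|^2d\nu(x)\le C\|F-P\|_{L_p(J)}^2\le C'(s+1)^{-2r},
$$

with $C,C'$ independent of $n$. This gives (4). Finally, $\|P\|_{L_p(J)}$ is at most a constant times $\|F\|$. All norms on a finite-dimensional space are equivalent, so the coefficients of $P$ in the basis (5) are bounded as claimed. ∎

From now on we take $\Omega$ large enough to contain $\theta_n$; containing the ball of radius $R_n$ suffices. Some such requirement is implicit in [15], since $\Omega=\{0\}$ would leave only the zero function. We can now prove the main theorem of [15].

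**Theorem 3.1** (Risk of the least squares predictor) *Assume (H1) and (H2), and fix $n$. Under (R), as $N\to\infty$,*

$$
\mathrm{MSE}[f,\hat f_{n,N}]\;\le\;\mathrm{MSE}[f,f_n^*]+\frac{m_n^*}{2N}+o\Big(\frac1N\Big)\;\le\;\frac{c}{n^{2r/d}}+\frac{m_n^*}{2N}+o\Big(\frac1N\Big). \tag{6}
$$

*Without (R), we still have $\mathrm{MSE}[f,\hat f_{n,N}]\to\mathrm{MSE}[f,f_n^*]$. The final bound in (6) therefore holds for large $N$ with $2c$ in place of $c$, whatever finite value is assigned to $m_n^*$.*

PROOF: Proposition 3.1 gives $\mathrm{MSE}[f,f_n^*]\le c\,n^{-2r/d}$, so it remains to estimate (3). Fix a compact cube $Q\supset\Omega$ and put

$$
e=L(\hat\theta)-L(\theta^*),\quad h=\hat\theta-\theta^*,\quad \Delta=L_N-L,\quad S=\nabla\Delta(\theta^*),\quad Z=\max_Q\big(|\nabla\Delta|+|\nabla^2\Delta|\big),
$$

using Euclidean and operator norms. Constants $C$ may now depend on $n$, $\Omega$ and the law of the process, but not on $N$ or the sample. The term $X_t^2$ in $\ell_t$ disappears on differentiation. Hence, by compactness of $Q\times I$,

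$$
|\partial^\beta\ell_t(\theta)|\le CW_t,\qquad W_t=1+|X_t|,\qquad \theta\in Q,\quad 1\le|\beta|\le D+2. \tag{7}
$$

This justifies every differentiation under an expectation below.

*Step 1: a pathwise inequality.* Since $L_N(\hat\theta)\le L_N(\theta^*)$,

$$
0\le e\le\Delta(\theta^*)-\Delta(\hat\theta)\le Z|h| . \tag{8}
$$

We claim that under (R), on every sample path,

$$
e\le\tfrac12S^TA^{-1}S+C\min(Z^2,Z^3). \tag{9}
$$

A relabeling is an invertible linear map preserving $L$ and $\Delta$. It therefore preserves both the positive definiteness of $A$ and the value of $S^TA^{-1}S$. So in proving (9) we may take $\theta^*$ to be the minimizer nearest to $\hat\theta$.

Fix $\delta>0$ so small that the closed $\delta$-ball about each of the finitely many minimizers meets $\Omega$ in a convex set, on which $\nabla^2L$ is positive definite. If $|h|<\delta$, the segment from $\theta^*$ to $\hat\theta$ lies in $\Omega$. Its endpoints minimize $L$ and $L_N$ respectively, so

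$$
h^T\nabla L(\theta^*)\ge0,\qquad h^T\nabla L_N(\hat\theta)\le0 . \tag{10}
$$

The first inequality and Taylor's formula give $|h|^2\le Ce$. The same bound holds if $|h|\ge\delta$, because then $e$ is bounded away from zero by compactness. With (8) this gives $|h|\le CZ$. Since $|h|$ is also bounded,

$$
|h|^3+Z|h|^2\le C\min(Z^2,Z^3). \tag{11}
$$

If $|h|\ge\delta$, then $e\le Z|h|^2/\delta$ by (8), and (9) follows. If $|h|<\delta$, the second inequality in (10) gives

$$
h^T\nabla L(\hat\theta)\le-h^T\nabla\Delta(\hat\theta)\le-h^TS+Z|h|^2 .
$$

Expand $L(\theta^*)$ about $\hat\theta$, using $\nabla^2L=A+O(|h|)$ on the segment:

$$
e\le h^T\nabla L(\hat\theta)-\tfrac12h^TAh+C|h|^3\le\big(-h^TS-\tfrac12h^TAh\big)+Z|h|^2+C|h|^3 .
$$

Completing the square bounds the bracket by $\frac12S^TA^{-1}S$, and (11) yields (9).

*Step 2: two moment bounds.* Let $\xi_t=\varphi(X_t,Y_t)$ have mean zero, and put $\bar\xi=N^{-1}\sum_{t=1}^N\xi_t$. For $q>2$, with $C$ independent of $\varphi$,

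$$
\|\bar\xi\|_2\le CN^{-1/2}\|\xi_0\|_q,\qquad \|\bar\xi\|_4\le CN^{-1/2}\|\xi_0\|_\infty . \tag{12}
$$

The first bound follows by summing (2) over pairs of indices. For the second, take $t_1\le t_2\le t_3\le t_4$ and let $k=\max(t_2-t_1,\,t_4-t_3)$. Splitting off the first or the last factor, which is centered, (2) gives $|\mathrm E\,\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}|\le8\alpha_k\|\xi_0\|_\infty^4$. At most $(2k+1)N^2$ such quadruples share a given $k$. Hence $\mathrm E\bar\xi^4\le 4!\cdot8\,N^{-2}\|\xi_0\|_\infty^4\sum_k(2k+1)\alpha_k$, and the series converges.

*Step 3: the remainder.* A smooth function $v$ on an interval of length $\lambda$ satisfies $\max|v|\le\lambda^{-1}\int|v|+\int|v'|$. Apply this in each coordinate of $Q$ in turn to the first and second derivatives of $\Delta$. The result is

$$
Z\le C\sum_{1\le|\beta|\le D+2}\int_Q|\partial^\beta\Delta(\theta)|\,d\theta . \tag{13}
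$$

For fixed $\theta$, each $\partial^\beta\Delta(\theta)$ is a centered average of the kind treated in Step 2.

Let $M=N^{1/12}$ and $T=W_0\mathbf 1\{W_0>M\}$. Define $Z_1$ and $Z_2$ like $Z$, with $\ell_t$ replaced by $\ell_t\mathbf 1\{W_t\le M\}$ and $\ell_t\mathbf 1\{W_t>M\}$ respectively. Then $Z\le Z_1+Z_2$, and (13) applies to each part. Minkowski's inequality, (7) and (12) give

$$
\|Z_1\|_4\le CMN^{-1/2}=CN^{-5/12},\qquad \|Z_2\|_2\le CN^{-1/2}\|T\|_q .
$$

Under (R), $\|T\|_q\to0$ by dominated convergence. Since $Z\le2\max(Z_1,Z_2)$,

$$
\mathrm E\min(Z^2,Z^3)\le8\,\mathrm EZ_1^3+4\,\mathrm EZ_2^2\le CN^{-5/4}+CN^{-1}\|T\|_q^2=o(1/N). \tag{14}
$$

*Step 4: expectations.* Under (R), the series $\sum_k\Gamma_k$ converges absolutely by (2) and (7). Therefore

$$
N\,\mathrm E[SS^T]=\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\Gamma_k\longrightarrow B,
$$

and so $\mathrm E[S^TA^{-1}S]=m_n^*/N+o(1/N)$. Taking expectations in (9) and using (3) and (14) proves (6).

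Without (R), the bound on $Z_1$ is unchanged, while (7), (13) and the triangle inequality give $\mathrm EZ_2\le C\,\mathrm ET\to0$. By (8), $0\le\mathrm Ee\le C\,\mathrm EZ\to0$, which is the last assertion. ∎

## 3.4 Comments

The last assertion of the theorem shows that, with $c$ unspecified and $n$ fixed, the inequality printed in [15] needs no regularity conditions. The statistical content lies in the first inequality of (6), where the approximation error has coefficient one and cannot absorb $m_n^*/(2N)$. That inequality uses neither (H2) nor the size of $\Omega$. As in [15], no uniformity in $n$ is claimed for the remainder.

If $\nu$ is carried by $I$, the process is bounded and the truncation in Step 3 can be omitted. Then (12) and (13) give $\|Z\|_4\le CN^{-1/2}$ directly. Since $\sum_k|k|\,|\Gamma_k|<\infty$, the remainder in (6) improves to $O(N^{-3/2})$. In general, (H1) was used only through the convergence of $\sum_k k\alpha_k$ and $\sum_k\alpha_k^{1-2/q}$.

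Jackson's theorem, which the original argument also takes as known, has a short standard proof. Rescale $J$ into $(-1,1)^d$, extend $F$ by reflection and a cutoff, and set $G(z)=F(\cos z_1,\dots,\cos z_d)$. Let $K$ have a smooth Fourier transform that is even in each variable, equals one near the origin, and is supported in $(-1,1)^d$. Then $\int G(z-y/(s+1))K(y)\,dy$ is even in each variable and has frequencies at most $s$ in each. It therefore equals $P(\cos z_1,\dots,\cos z_d)$ for a polynomial $P$ of the required degree. As $K$ has integral one and vanishing higher moments, Taylor's formula and Minkowski's inequality bound its $L_p$ distance from $G$ by $C(s+1)^{-r}\|F\|$.

## 3.5 Comparison

We compare with the original proof as it is described in [15]; we have not been able to consult [16] or [17]. In the approximation half, the identity (5) replaces the approximation of the normalized gates by polynomials, and the gates are explicit and independent of $f$.

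In the estimation half, the route through [2] needs a uniform law of large numbers, consistency of $\hat\theta$, and a central limit theorem for mixing sequences. These give convergence in distribution, so a bound on the mean needs a further uniform integrability argument. Here the whole chain is replaced by (9) and (14), and minimizers on the boundary of a convex $\Omega$ are covered as well.

The closest antecedent of (5) known to us is due to Nguyen, Lloyd-Jones and McLachlan [11]. They show that mixtures with constant experts form an algebra and deduce density from the Stone–Weierstrass theorem, without a rate. Their product rule multiplies the numbers of experts. One can view (5) as the case in which the $2^{sd}$ gates of a repeated product merge into $(s+1)^d$. The formula itself is the familiar exponential family form of the binomial law. Obtaining rates for networks from polynomial approximation follows Mhaskar [9] and Zeevi *et al.* [17].

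The tools in the estimation half also have precedents. The trace term goes back to Takeuchi [12], and to Murata *et al.* [10] for neural networks. Inequality (8), truncation, and the counting behind (12) are standard. Controlling a random criterion by a Sobolev inequality such as (13) is a known device, used for example by Yoshida [14]. Chan and Ing [1] derive expansions of the prediction error for time series from uniform moment bounds.

The later results on mixtures of experts that we know do not yield (6). Jiang and Tanner [6] treat twice differentiable targets, and Mendes and Jiang [8] use polynomial experts. He *et al.* [5] study a different estimator for independent data. Ghosh *et al.* [3] give finite-sample bounds for least squares with a fixed design and independent Gaussian noise. Their bounds carry logarithmic factors and a factor of three on the approximation error.

# 4 Discussion

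The risk bound of Zeevi, Meir and Adler follows from the binomial theorem, the completion of a square, and second and fourth moments of sample averages, together with two textbook inequalities. The form of the gates matters only in (5). The estimation argument uses the model only through its smoothness, the bound (7) and condition (R), so it applies equally to other smooth parametric predictors, including sigmoidal neural networks.
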